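# A Short Proof of the Rates for Adversarially Robust Multi-task Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Watkins, Nguyen-Tang, Ullah and Arora bounded the excess adversarial transfer risk of multi-task representation learning for Lipschitz losses and for smooth nonnegative losses. Their proof rests on the Rudelson–Vershynin estimate for sup-norm covering numbers. We give a short proof that uses neither sup-norm covers of function classes nor any combinatorial dimension. Each predictor is described by its rounded values on a small sample of attacked points. Two such descriptions determine its adversarial loss vector up to a small Euclidean error, and chaining finishes the proof. One lemma handles both kinds of loss. The resulting bounds have explicit constants, and they lower the cost of the attack in dimension $d$ from $\sqrt d\log d$ to $\sqrt d$.

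## 1 Introduction

A learner with few labels for a target task can borrow a representation trained on related source tasks. If the deployed model will face perturbed inputs, the borrowed representation must also support robust prediction. Watkins et al. [17] showed that adversarial training on diverse tasks achieves this. Their main results, Theorems 2 and 5, bound the Rademacher complexity of an adversarial loss class by the worst-case complexity of a non-adversarial class.

Both sides of this comparison are Rademacher averages, but its proof passes through a deep combinatorial theorem. We ask: *can the two averages be compared directly?* They can. Suppose that discretizing the attacks on $p$ examples produces $N$ points. Apart from the discretization error, we show that the adversary costs a constant multiple of

$$\lambda(N,p):=\sqrt{\log(4N\sqrt p)}\,\log(4p).$$

Our contributions are as follows.

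1. We prove the multi-task bounds for Lipschitz losses (Theorem 1) and smooth nonnegative losses (Theorem 2). The only outside tools are symmetrization, contraction, Khintchine's inequality and Massart's finite class lemma.
2. We deduce Theorems 2 and 5 of [17] (Corollaries 1 and 2) and the transfer rates (Corollary 3). The printed statements need a convention on logarithms, and the smooth one needs a normalization that its original proof uses. Appendix A shows that they fail without these.
3. Our bounds have no factor $\log\log N$. This gives the $O(\sqrt d)$ dependence conjectured in [17, Section 4.1].

### 1.1 The core difficulty and our technique

- The adversarial loss is a maximum, and different predictors attain it at different points. The proof in [17] therefore approximates every predictor at all $N$ points at once. It bounds the size of this cover by the fat-shattering dimension using [12], bounds that dimension by Rademacher complexity, and tunes an auxiliary exponent through a case analysis.
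- We use the fact that comparing two maxima only requires comparing the functions at their two maximizers. Each function samples from its own maximizers and records its rounded values there. By ordinary uniform convergence, two functions with the same record have maxima that are close in $L_1$.
- Chaining requires closeness in $L_2$. We therefore sample again, weighting each example by its error in the first round. If each round has accuracy $\gamma$, these weights have total mass $O(\gamma)$. The squared error after the second round is then $O(\gamma^2)$.

The full single-task argument is in Appendix C.2.

### 1.2 Prior work

**Transfer and optimistic rates.** The two-stage analysis under task diversity is due to [16], with optimistic rates in [18] and the adversarial version in [17]. Inflating the sample by a net of attacks comes from [10]. We reuse two reductions of [17]: appending the task index to the input, and pushing target attacks into the representation space. From [14] we take the self-bounding property of smooth losses and the device of repeating sample points.

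**Entropy of maxima.** Related bounds for maxima and other aggregations [3, 7] also go through the fat-shattering dimension. Aiyer et al. [1] recently showed that sup-norm entropy grows logarithmically in the number of points at a suitable scale, answering a question of [12]. A quantitative form of their result could replace [12] in the proof of [17], and may also remove the double logarithm. That proof would still need a combinatorial covering theorem and the passage through shattering. Our argument removes both steps.

**Covers from samples.** Lemma 1 adapts Maurey's empirical method [11] and Dudley's random extraction argument [6]. Sample compression is applied to inflated samples in [9] and is used to build covers in [2]. Weighting by the residual is related to the entropy duality argument of [5]. To our knowledge, the two-round argument for maxima (Lemma 2) is new.

## 2 Problem setup and preliminaries

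We work in the setting of [17]. Inputs lie in $\mathcal X\subseteq\mathbb R^d$ and labels in $\mathcal Y$. The class $\mathcal H$ consists of representations $\mathbb R^d\to\mathbb R^k$, and $\mathcal F,\mathcal F_0$ consist of real predictors on $\mathbb R^k$. We observe $n$ examples from each source distribution $P_1,\dots,P_t$ and $m$ from the target distribution $P_0$, all independent. Write

$$\mathcal F^{\otimes t}(\mathcal H)=\{(f_1\circ h,\dots,f_t\circ h):f_j\in\mathcal F,\ h\in\mathcal H\}.$$

The $j$-th component is evaluated on the examples of task $j$. All suprema are assumed measurable.

**Adversarial training.** Let $\mathcal A$ be a nonempty class of attack maps, and put $\mathcal A(x)=\{A(x):A\in\mathcal A\}$. The adversarial loss of a predictor $q$ at $(x,y)$ is $\sup_{x'\in\mathcal A(x)}\ell(q(x'),y)$. Its expectation on the target is $R_{\rm tar}(f_0,h)$, and its expectation averaged over the sources is $R_{\rm src}(\mathbf f,h)$.

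The learner first obtains $(\hat{\mathbf f},\hat h)$ by minimizing the empirical source risk. It then obtains $\hat f_0$ by minimizing the empirical target risk with $\hat h$ fixed.

**Task diversity.** Let $L^*_{\rm src}$ and $L^*_{\rm tar}$ be the adversarial risks of the ground-truth predictors, which belong to the classes above. For $\nu>0$ and $\varepsilon\ge0$, the tasks are $(\nu,\varepsilon,\mathcal A)$-diverse if every $h\in\mathcal H$ satisfies

$$\inf_{f_0}R_{\rm tar}(f_0,h)-L^*_{\rm tar}\le\nu^{-1}\Big(\inf_{\mathbf f}R_{\rm src}(\mathbf f,h)-L^*_{\rm src}\Big)+\varepsilon .$$

**Complexities.** Let $\sigma_i$ be independent uniform signs. For $v\in\mathbb R^n$ and $V\subseteq\mathbb R^n$, put

$$\|v\|_n^2=\frac1n\sum_iv_i^2,\qquad \hat{\mathfrak R}(V)=\mathbb E\sup_{v\in V}\frac1n\sum_i\sigma_iv_i .$$

For a class $\mathcal G$ and a sample $S$, the width $\hat{\mathfrak R}(\mathcal G,S)$ is that of the set of value vectors on $S$. The worst-case complexity is

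$$|\hat{\mathfrak R}|(\mathcal G,n)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\sigma_ig(z_i)\Big| .$$

For a multi-task class, the average has $nt$ terms and the supremum is over samples with exactly $n$ points per task.

**Loss classes and inflated samples.** The standard and adversarial loss classes of $\mathcal Q$ are $\mathcal L(\mathcal Q)$ and $\mathcal L_{\mathcal A}(\mathcal Q)$. As in [17, Lemma 3], $\mathcal Q|_r$ is the set of predictors with empirical adversarial risk at most $r$. The inflated sample $S_{\mathcal A}(\eta)$ replaces each input by a smallest $\eta$-net of its perturbation set, chosen inside that set. Net points keep the label and task index of their example.

**Assumption 1 (Lipschitz loss).** $|\ell|\le b$, and each $\ell(\cdot,y)$ is $L_\ell$-Lipschitz.

**Assumption 2 (Smooth nonnegative loss).** $0\le\ell\le b$, and each $\ell(\cdot,y)$ has an $H$-Lipschitz derivative on $\mathbb R$.

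**Assumption 3 (Lipschitz classes).** Members of $\mathcal F\cup\mathcal F_0$ are $L_{\mathcal F}$-Lipschitz for a norm $\|\cdot\|$. Members of $\mathcal H$ are $L_{\mathcal H}$-Lipschitz from a norm $\|\cdot\|_{\mathcal A}$ to $\|\cdot\|$.

**Assumption 4 (Attacks).** Each $\mathcal A(x)$ is a subset of $\mathcal X$ that is totally bounded in $\|\cdot\|_{\mathcal A}$.

## 3 Adversarial multi-task representation learning

Theorems 1 and 2 and Corollaries 1 and 2 apply to each row of the following table. We omit the per-task sample size from $|\hat{\mathfrak R}|$.

| | Class $\mathcal Q$ | Sample size $p$ | Constant $L$ | Perturbation set |
|---|---|---|---|---|
| Source | $\mathcal F^{\otimes t}(\mathcal H)$ | $nt$ | $L_{\mathcal F}L_{\mathcal H}$ | $\mathcal A(x)\subseteq\mathbb R^d$ |
| Target, given $h$ | $\mathcal F_0\circ h$ | $m$ | $L_{\mathcal F}$ | $h(\mathcal A(x))\subseteq\mathbb R^k$ |

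### 3.1 Lipschitz losses

**Theorem 1.** *Under Assumptions 1, 3 and 4, let $W\ge|\hat{\mathfrak R}|(\mathcal L(\mathcal Q))$ be positive. For every sample $S$ and every $\eta>0$,*

$$\hat{\mathfrak R}(\mathcal L_{\mathcal A}(\mathcal Q),S)\le280\,W\lambda(|S_{\mathcal A}(\eta)|,p)+L_\ell L\eta .$$

**Proof Sketch 1.** Appending the task index to the input gives a single-task class whose worst-case complexity is at most $2W$. Theorem 3 then applies. See Appendix C.1.

To state the bound of [17], let $\operatorname{Log}x=\max\{1,\log x\}$ and $N=|S_{\mathcal A}(eb/(4c\sqrt p\,L'))|$, and set

$$\Lambda(\rho,L',p,\beta)=\Big(\log\log N+\frac{c\rho}\beta\Big)\Bigg(\frac8c+\frac{40\sqrt{eC}}c\sqrt{\operatorname{Log}\frac{4c\sqrt p\,N}e}\;\operatorname{Log}\frac{16\rho c\beta p}{e^2}\Bigg).$$

This is the function $\Lambda_{\mathcal A}$ of [17], with its last two logarithms read as $\operatorname{Log}$. There, $c$ and $C$ are unspecified absolute constants. We allow any fixed $c>0$ and take $C$ large enough.

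In the corollaries, the width, the complexity and $N$ of the target row are each maximized over $h$. Corollaries 1 and 2 hold for each sample, and hence also after maximizing over samples. Both use the following hypothesis of [17].

**(S)** $N\ge e^e$, and two members of the standard loss class differ by at least $2\beta b$ at some point, where $\beta>0$. The class is $\mathcal L(\mathcal F\circ\mathcal H)$ for the source and $\mathcal L(\mathcal F_0\circ\mathcal H)$ for the target.

**Corollary 1 ([17, Theorem 2]).** *Under Assumptions 1, 3, 4 and (S),*

$$\hat{\mathfrak R}(\mathcal L_{\mathcal A}(\mathcal Q),S)\le2\,|\hat{\mathfrak R}|(\mathcal L(\mathcal Q))\,\Lambda(1/2,L_\ell L,p,\beta).$$

**Dependence on the dimension.** If the perturbation sets have diameter at most $\Delta$, comparing volumes gives $|S_{\mathcal A}(\eta)|\le p(1+2\Delta/\eta)^d$ for the source. The same holds for the target with $k$ in place of $d$. With the other parameters fixed, $\lambda$ is therefore $O(\sqrt d)$ or $O(\sqrt k)$. The corresponding estimates for $\Lambda$ are $O(\sqrt d\log d)$ and $O(\sqrt k\log k)$.

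### 3.2 Smooth and nonnegative losses

**Theorem 2.** *Under Assumptions 2, 3 and 4, let $W\ge|\hat{\mathfrak R}|(\mathcal Q)$ be positive. For every sample $S$ and all $\eta,r>0$,*

$$\hat{\mathfrak R}(\mathcal L_{\mathcal A}(\mathcal Q|_r),S)\le\Gamma\sqrt r,\qquad\Gamma=\sqrt H\,\big(400\,W\lambda(|S_{\mathcal A}(\eta)|,p)+2L\eta\big).$$

*The factor $\log(4p)$ in $\lambda$ may be replaced by $\log(4\max\{1,b/(HW^2)\})$.*

**Proof Sketch 2.** Use the same reduction, followed by Theorem 4.

In [17], classes are localized by $b$ times the risk. Theorem 2 gives $b\,\hat{\mathfrak R}(\mathcal L_{\mathcal A}(\mathcal Q|_{r/b}),S)\le\psi(r):=\Gamma\sqrt{br}$. The function $\psi$ is sub-root, meaning that it is nonnegative and nondecreasing while $\psi(r)/\sqrt r$ is nonincreasing. Its positive fixed point $r^*$ satisfies $\sqrt{r^*/b}=\Gamma$.

**Corollary 2 ([17, Theorem 5]).** *Let Assumptions 2, 3, 4 and (S) hold. Suppose either that $|\hat{\mathfrak R}|(\mathcal Q)\ge eb/(4\sqrt p)$, as the proof in [17] does, or that $Hb$ is at most an absolute constant. Then $\psi$ can be chosen so that*

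$$\sqrt{r^*/b}\le2\sqrt{12H}\,|\hat{\mathfrak R}|(\mathcal Q)\,\Lambda\big((24Hb)^{-1/2},L,p,\beta\big).$$

Standard concentration arguments turn Theorems 1 and 2 into transfer rates. For each row, let $\mathcal R$ be the right side of Theorem 1, and let $E=\Gamma^2+b\log(6/\delta)/p$. Maximize both over samples and over $h$.

**Corollary 3.** *Let the tasks be $(\nu,\varepsilon,\mathcal A)$-diverse, and let Assumptions 3 and 4 hold. With probability at least $1-2\delta$, the excess risk $R_{\rm tar}(\hat f_0,\hat h)-L^*_{\rm tar}$ is at most*

$$2\mathcal R_{\rm tar}+3b\sqrt{\frac{\log(1/\delta)}m}+\frac1\nu\Big(2\mathcal R_{\rm src}+3b\sqrt{\frac{\log(1/\delta)}{nt}}\Big)+\varepsilon$$

*under Assumption 1. Under Assumption 2, it is at most an absolute constant times*

$$\sqrt{L^*_{\rm tar}E_{\rm tar}}+E_{\rm tar}+\frac1\nu\Big(\sqrt{L^*_{\rm src}E_{\rm src}}+E_{\rm src}\Big)+\varepsilon .$$

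## 4 Single-task adversarial learning

Here $\mathcal F$ is a class of real functions on an arbitrary input set, and $S=((x_i,y_i))_{i\le n}$. Example $i$ has a nonempty perturbation set $B_i$ inside the input set, over which its adversarial loss is taken. We assume that $B_i$ is a totally bounded metric space on which every $f\in\mathcal F$ is $L$-Lipschitz. The usual choice is $B_i=\mathcal A(x_i)$.

### 4.1 Lipschitz losses

**Theorem 3.** *Under Assumption 1, for every positive $W\ge|\hat{\mathfrak R}|(\mathcal L(\mathcal F),n)$ and every $\eta>0$,*

$$\hat{\mathfrak R}(\mathcal L_{\mathcal A}(\mathcal F),S)\le140\,W\lambda(|S_{\mathcal A}(\eta)|,n)+L_\ell L\eta .$$

The proof uses one definition and two lemmas. For a nonnegative measure $\mu$ on a finite set $T$, write $\mu(g)=\sum_{z\in T}\mu(\{z\})g(z)$.

**Definition 1.** A class $\mathcal G$ has *$(M,\gamma)$-fingerprints on $T$* if, for every choice of finite nonnegative measures $(\mu_g)_{g\in\mathcal G}$ on $T$, there is a partition of $\mathcal G$ into at most $M$ cells such that

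$$\mu_g(|g-g'|)\le\gamma\,\mu_g(T)\quad\text{whenever $g,g'$ lie in the same cell.}$$

Each function may choose its own measure, and the partition may depend on all these choices.

**Lemma 1 (Sampling).** *Let $W\ge|\hat{\mathfrak R}|(\mathcal G,n)$ be positive, and let $T$ be a set of $N$ points in the domain of $\mathcal G$. For every integer $1\le s\le n$, the class $\mathcal G$ has $\big((4N\sqrt n)^s,\,6W\sqrt{n/s}\big)$-fingerprints on $T$.*

Given nonempty sets $U_1,\dots,U_n\subseteq T$, write $\bar g_i=\max_{z\in U_i}g(z)$.

**Lemma 2 (Two rounds).** *Let $\mathcal G$ have $(M,\gamma)$-fingerprints on $T$. Let $\phi$ be convex, nondecreasing and differentiable on an interval containing the values of $\mathcal G$. Suppose that $\frac1n\sum_i\phi'(\bar g_i)\le\kappa$ for all $g\in\mathcal G$. Then $\mathcal G$ has a partition into at most $M^2$ cells such that any $g,g'$ in the same cell satisfy*

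$$\frac1n\sum_i\big(\phi(\bar g_i)-\phi(\bar g'_i)\big)\big(\bar g_i-\bar g'_i\big)\le8\kappa\gamma^2 .$$

**Proof Sketch 3.** Let $U_i$ be the net of example $i$, and take $\phi(x)=x$. The lemmas cover the vectors $\bar g$ at Euclidean scale $O(W\sqrt{n/s})$ with entropy $O(s\log(4N\sqrt n))$. Each of the $O(\log 4n)$ chaining scales then contributes $O(W\sqrt{\log(4N\sqrt n)})$. See Appendix C.2.

### 4.2 Smooth and nonnegative losses

**Theorem 4.** *Under Assumption 2, for every positive $W\ge|\hat{\mathfrak R}|(\mathcal F,n)$ and all $\eta,r>0$,*

$$\hat{\mathfrak R}(\mathcal L_{\mathcal A}(\mathcal F|_r),S)\le\sqrt{Hr}\,\big(200\,W\lambda(|S_{\mathcal A}(\eta)|,n)+2L\eta\big).$$

*The factor $\log(4n)$ in $\lambda$ may be replaced by $\log(4\max\{1,b/(HW^2)\})$.*

**Proof Sketch 4.** The square root of the loss is Lipschitz. Apply Lemma 2 to it with $\phi(x)=x^3$. The bound on the empirical risk supplies $\kappa=3r$.

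## 5 Conclusion

The rates of [17] follow from two uses of a sampling lemma and one chaining argument. The proof only compares functions at maximizers, so it never needs an approximation on the whole inflated sample. The example in Appendix A shows that the factor $\sqrt{\log N}$ is necessary in general. We do not know whether the factor $\log p$ from chaining can be reduced.

## References

[1] S. Aiyer, Y. Mansour, S. Moran, H. Shao and T. Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

[2] N. Alon, S. Hanneke, S. Moran and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[3] I. Attias and A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763, 2021.

[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] J. Bourgain, A. Pajor, S. Szarek and N. Tomczak-Jaegermann. On the duality problem for entropy numbers of operators. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 1989.

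[6] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability* 6, 1978.

[7] D. J. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

[8] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.

[9] O. Montasser, S. Hanneke and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.

[10] W. Mustafa, Y. Lei and M. Kloft. On the generalization analysis of adversarial learning. ICML, 2022.

[11] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[12] M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics* 164, 2006.

[13] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

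[14] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

[15] S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica* 58, 1976.

[16] N. Tripuraneni, M. I. Jordan and C. Jin. On the theory of transfer learning: The importance of task diversity. NeurIPS, 2020.

[17] A. Watkins, T. Nguyen-Tang, E. Ullah and R. Arora. Adversarially robust multi-task representation learning. NeurIPS, 2024.

[18] A. Watkins, E. Ullah, T. Nguyen-Tang and R. Arora. Optimistic rates for multi-task representation learning. NeurIPS, 2023.

## A Technical comparison to [17]

Two points affect how the statements of [17] must be read. Neither affects Theorems 1–4 above.

**Logarithms.** Hypothesis (S) remains true as $\beta\downarrow0$. With ordinary logarithms, $\Lambda$ would then tend to $-\infty$, although widths are nonnegative. We therefore use $\operatorname{Log}$, which changes nothing when both arguments are at least $e$.

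**Normalization for smooth losses.** The proof of [17, Lemma 7] uses $|\hat{\mathfrak R}|(\mathcal F,n)\ge eb/(4\sqrt n)$ at the step attributed to Khintchine's inequality. This is the first alternative in Corollary 2. The following example shows that some such condition is needed.

Take $t=1$ and $\mathcal H=\{\mathrm{id}\}$. Let $\mathcal X$ be the unit ball of a Euclidean space with orthonormal basis $(e_I)_{I\subseteq[n]}$. Choose distinct inputs $x_1,\dots,x_n$ with distinct labels. Put $\mathcal A(x_i)=\{e_I:i\in I\}$, and leave all other inputs fixed. For $a>0$, let

$$\mathcal F=\{x\mapsto a\langle w,x\rangle:\|w\|_2\le1\},\qquad\ell(v,y)=\sin^2\frac{\pi v}{2a}.$$

Then $b=1$, $L=a$, $H=\pi^2/(2a^2)$ and $|\hat{\mathfrak R}|(\mathcal F,n)\le a/\sqrt n$. We may take $\beta=1/2$.

The predictor $w=e_I$ has adversarial loss vector $\mathbf 1_I$, so the adversarial width is $1/2$. Every sub-root majorant therefore has $\psi(1)\ge1/2$, and hence $\sqrt{r^*}\ge1/2$. Now take $a=e/(8c\sqrt n)$. The prescribed net radius is $2$, so $N=n$, and the bound of Corollary 2 would tend to zero.

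In the same example, Theorem 4 with $r=1$ and $\eta\downarrow0$ has $N\le n2^n$ and gives $O(\log n)$. So the power of $\log N$ in that theorem cannot be lowered.

## B Standard lemmas

For (F1) see [15]. For (F2)–(F4) see [13, Chapter 26] and [4, Chapter 11].

**(F1) Khintchine.** $\mathbb E|\sigma_1+\dots+\sigma_q|\ge\sqrt{q/2}$.

**(F2) Symmetrization.** For independent $Z_i$ and a bounded class,
$$\mathbb E\sup_g\sum_i\big(\mathbb Eg(Z_i)-g(Z_i)\big)\le2\,\mathbb E\sup_g\sum_i\sigma_ig(Z_i).$$

**(F3) Contraction.** If each $\varphi_i$ is $1$-Lipschitz, then $\hat{\mathfrak R}(\{(\varphi_i(v_i))_i:v\in V\})\le\hat{\mathfrak R}(V)$.

**(F4) Massart.** For finite $V\subseteq\mathbb R^n$, $\hat{\mathfrak R}(V)\le\max_{v\in V}\|v\|_n\sqrt{2\log|V|/n}$.

The last fact [4, Theorems 6.2 and 6.10] is used only for Corollary 3.

**(F5) Concentration.** Suppose that changing any one of $p$ independent arguments changes $Y$ by at most $a$. Then $\mathbb P(Y>\mathbb EY+x)\le e^{-2x^2/(pa^2)}$ for $x>0$. If instead $Y$ is a convex function of independent signs that is $a$-Lipschitz for the Euclidean norm, then $\mathbb P(Y>\mathbb EY+x)\le e^{-x^2/(8a^2)}$.

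## C Proofs

Appendix C.2 does not depend on Appendix C.1.

### C.1 Proofs for Section 3

**Proof of Theorems 1 and 2.** For the target, apply Theorem 3 or 4 to $\mathcal F_0$ on the input set $h(\mathcal X)$, with $B_i=h(\mathcal A(x_i))$. These sets are totally bounded because $h$ is Lipschitz. The worst-case complexities over $h(\mathcal X)$ are those of $\mathcal F_0\circ h$ over $\mathcal X$.

For the source, regard $(\mathbf f,h)$ as the function $(x,j)\mapsto f_j(h(x))$ on $\mathcal X\times[t]$, with perturbation sets $\mathcal A(x)\times\{j\}$. It suffices to show that the resulting predictor class, or loss class, has worst-case complexity at most $2W$ on $nt$ points. These points need not be evenly divided among the tasks.

Suppose that $n_j$ points have index $j$. Cut the points into $\sum_j\lceil n_j/n\rceil\le2t$ blocks, each with at most $n$ points and a single index. Divide the blocks into two groups of at most $t$ blocks each.

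Within a group, give the blocks distinct task indices. Every value vector attainable before is still attainable, because the predictors $f_j$ range independently over the same class. Then add points until each task has $n$. By Jensen's inequality, this cannot decrease the expected supremum of the absolute signed sum. Each group thus contributes at most $ntW$, and the triangle inequality gives the claim. ∎

**Proof of Corollaries 1 and 2.** Implied constants here depend only on $c$ and, in the last paragraph, on the bound for $Hb$. The inequality $\operatorname{Log}(xy)\le(1+y)\operatorname{Log}x$ gives

$$\operatorname{Log}(\rho^2p)\le(1+\rho/\beta)\operatorname{Log}(\rho\beta p).$$

Since $\log\log N\ge1$, it follows that

$$\Lambda\gtrsim\sqrt C\,\Lambda_0,\qquad\Lambda_0:=\sqrt{\log(4N\sqrt p)}\,\operatorname{Log}(\rho^2p)+1+\rho/\beta .$$

Take $W$ equal to the worst-case complexity, and take $\eta$ as in the definition of $N$. As $C$ may be large, it suffices to bound the right side of Theorem 1, or $\Gamma/\sqrt H$, by a constant times $W\Lambda_0$. Lemma 3 below and the preceding reduction show that every member of the class defining $W$ is bounded in absolute value by $4\sqrt p\,W$.

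For Corollary 1, we have $\rho=1/2$, so $\lambda\lesssim\Lambda_0$. Hypothesis (S) gives $\beta b\le4\sqrt p\,W$. Hence $L_\ell L\eta=eb/(4c\sqrt p)\lesssim W/\beta\lesssim W\Lambda_0$.

For Corollary 2, we have $\rho=(24Hb)^{-1/2}$ and $L\eta=eb/(4c\sqrt p)$. If $W\ge eb/(4\sqrt p)$, then $L\eta\lesssim W$ and $b/(HW^2)\lesssim\rho^2p$. The last sentence of Theorem 2 gives the bound.

If instead $Hb\lesssim1$, then $\rho\gtrsim1$ and $\lambda\lesssim\Lambda_0$. By (4) below, the loss is $\sqrt{2Hb}$-Lipschitz. So (S) gives a predictor with a value of magnitude at least $\beta b/\sqrt{2Hb}\ge\rho\beta b$. Hence $L\eta\lesssim W/(\rho\beta)\lesssim W\rho/\beta\le W\Lambda_0$. ∎

**Proof of Corollary 3.** Consider either stage, with independent examples $Z_1,\dots,Z_p$ and adversarial loss functions $v$. Write $\hat Pv=\frac1p\sum_iv(Z_i)$, $Pv=\mathbb E\hat Pv$ and $P^*=\inf_vPv$. Let $\hat v$ be the empirical minimizer.

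*Lipschitz losses.* For fixed $v_0$, we have $P\hat v-Pv_0\le\sup_v(P-\hat P)(v-v_0)$. This supremum has mean at most $2\mathcal R$ by (F2), and one example changes it by at most $4b/p$. Choose $Pv_0$ close to $P^*$. By (F5), with probability at least $1-\delta$,

$$P\hat v-P^*\le2\mathcal R+3b\sqrt{\log(1/\delta)/p}.$$

*Smooth losses.* We use offset symmetrization, as in [8]. Fix $0<\theta\le1/2$ and a sample, and put

$$Y=\sup_v\frac1p\sum_i(\sigma_i-\theta)v(Z_i),\qquad x_0=\frac{4\Gamma^2}\theta,\qquad a=\frac{\theta p}{32b}.$$

Suppose that $Y>x\ge x_0$. Choose a witness $v$ and the integer $j\ge1$ with $(j-1)x\le\theta\hat Pv<jx$. Then

$$Y_j:=\sup_{v:\,\hat Pv\le jx/\theta}\frac1p\sum_i\sigma_iv(Z_i)>jx .$$

Theorem 2 gives $\mathbb E_\sigma Y_j\le\Gamma\sqrt{jx/\theta}\le jx/2$. Also, $Y_j$ is convex in $\sigma$, with squared Lipschitz constant at most $bjx/(\theta p)$. By (F5),

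$$\mathbb P_\sigma(Y>x)\le\min\Big\{1,\sum_{j\ge1}e^{-jax}\Big\}\le2e^{-ax}.$$

Integrating this tail gives $\mathbb Ee^{aY/2}\le3e^{ax_0/2}$.

Let $X_\pm=\sup_v[\pm(P-\hat P)v-\theta(P+\hat P)v]$. Replace $P$ by the average over an independent copy $(Z_i')$, and swap each pair $Z_i,Z_i'$ at random. The resulting supremum is at most the sum of two variables distributed as $Y$. Jensen's inequality and Cauchy–Schwarz give $\mathbb Ee^{aX_\pm/4}\le\mathbb Ee^{aY/2}$. By Markov's inequality, both $X_\pm$ are at most $128E/\theta$ with probability at least $1-\delta$.

On this event, every $v$ satisfies

$$(1-\theta)P\hat v\le(1+\theta)\hat Pv+128E/\theta,\qquad(1-\theta)\hat Pv\le(1+\theta)Pv+128E/\theta .$$

Thus $P\hat v-P^*=O(\theta P^*+E/\theta)$. Taking $\theta=\min\{1/2,\sqrt{E/P^*}\}$ gives $P\hat v-P^*=O(\sqrt{P^*E}+E)$.

*Transfer.* Let $\mathcal E$ be the excess risk bound for the source stage, where $P^*\le L^*_{\rm src}$. Diversity gives $\inf_{f_0}R_{\rm tar}(f_0,\hat h)\le L^*_{\rm tar}+B$, with $B=\mathcal E/\nu+\varepsilon$. Apply the bound for the target stage conditionally on $\hat h$, and take a union bound. In the smooth case, finish with $\sqrt{(L^*_{\rm tar}+B)E_{\rm tar}}\le\sqrt{L^*_{\rm tar}E_{\rm tar}}+B+E_{\rm tar}$. ∎

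### C.2 Proofs for Section 4

#### C.2.1 Structural results

**Lemma 3.** *If $W\ge|\hat{\mathfrak R}|(\mathcal G,n)$ and $1\le s\le n$, then $|\hat{\mathfrak R}|(\mathcal G,s)\le2W\sqrt{n/s}$. In particular, $|g|\le2W\sqrt n$ for all $g\in\mathcal G$.*

*Proof.* Given $z_1,\dots,z_s$, repeat each point $q=\lfloor n/s\rfloor\ge n/(2s)$ times, and add arbitrary points to reach $n$. The sum of the signs on the copies of $z_j$ is distributed as $\sigma_j\zeta_j$. Here $\zeta_j\ge0$ is independent of $\sigma_j$, and $\mathbb E\zeta_j\ge\sqrt{q/2}$ by (F1). Apply Jensen's inequality to the $\zeta_j$ and to the signs of the added points:

$$nW\ge\sqrt{q/2}\;\mathbb E\sup_g\Big|\sum_{j\le s}\sigma_jg(z_j)\Big| .$$

Since $\sqrt{q/2}\ge\frac12\sqrt{n/s}$, the first claim follows. The second is the case $s=1$. ∎

**Proof of Lemma 1.** Put $\alpha=2W\sqrt{n/s}$. By homogeneity we may assume that each $\mu_g$ is a probability measure, since zero measures impose no condition.

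Fix $g$, and draw $z_1,\dots,z_s$ independently from $\mu_g$. The maps $v\mapsto|g(z_j)-v|$ are $1$-Lipschitz. So (F2), (F3) and Lemma 3 give

$$\mathbb E\sup_{g'\in\mathcal G}\Big[\mu_g(|g-g'|)-\frac1s\sum_{j\le s}|g-g'|(z_j)\Big]\le2\alpha .$$

Fix an outcome for which the supremum is at most $2\alpha$. Assign to $g$ the record

$$\big(z_j,\ \lfloor g(z_j)/\alpha\rfloor\big)_{j\le s}.$$

Lemma 3 gives $|g|/\alpha\le\sqrt s$, so each rounded value has at most $2\sqrt s+2\le4\sqrt n$ possibilities. There are therefore at most $(4N\sqrt n)^s$ records. Partition $\mathcal G$ by record.

If $g'$ has the same record as $g$, then $|g-g'|(z_j)\le\alpha$ for every $j$. Hence $\mu_g(|g-g'|)\le3\alpha$. ∎

**Proof of Lemma 2.** For each $g$ and $i$, fix a point $z_i^g\in U_i$ with $g(z_i^g)=\bar g_i$. Let $\delta_z$ denote the unit mass at $z$.

*First round.* Partition $\mathcal G$ into at most $M$ cells using the measures

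$$\mu_g=\frac1n\sum_i\phi'(\bar g_i)\,\delta_{z_i^g},$$

which have mass at most $\kappa$. Fix a cell and a member $u$ of it. For $g$ in this cell, define

$$w_i(g)=\phi'(\bar g_i)\,|g-u|(z_i^g)+\phi'(\bar u_i)\,|g-u|(z_i^u).$$

Then

$$\frac1n\sum_iw_i(g)=\mu_g(|g-u|)+\mu_u(|u-g|)\le2\kappa\gamma. \tag{1}$$

Convexity, together with $u(z_i^g)\le\bar u_i=u(z_i^u)$, gives

$$\phi(\bar g_i)-\phi(\bar u_i)\le\phi'(\bar g_i)\,|g-u|(z_i^g),\qquad\phi(\bar u_i)-\phi(g(z_i^u))\le\phi'(\bar u_i)\,|g-u|(z_i^u).$$

Add the first inequality for $g$ to the second inequality for $g$, or for another member $g'$ of the cell. This yields

$$\phi(\bar g_i)-\phi(g(z_i^u))\le w_i(g),\qquad\phi(\bar g_i)-\phi(g'(z_i^u))\le w_i(g)+w_i(g'). \tag{2}$$

*Second round.* Definition 1 passes to subclasses. Split the cell into at most $M$ subcells using the measures

$$\omega_g=\frac1n\sum_iw_i(g)\,\big(\delta_{z_i^g}+\delta_{z_i^u}\big),$$

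which have mass at most $4\kappa\gamma$ by (1). Let $g,g'$ share a subcell, and put $\xi=|g-g'|$. We claim that for every $i$,

$$\big(\phi(\bar g_i)-\phi(\bar g'_i)\big)(\bar g_i-\bar g_i')\le w_i(g)\big[\xi(z_i^g)+\xi(z_i^u)\big]+w_i(g')\big[\xi(z_i^{g'})+\xi(z_i^u)\big]. \tag{3}$$

By symmetry, assume that $x:=\bar g'_i\le y:=\bar g_i$. Let $v=\max\{x,g(z_i^u)\}$, which lies in $[x,y]$. Convexity gives $(\phi(v)-\phi(x))(y-x)\le(\phi(y)-\phi(x))(v-x)$. Therefore

$$(\phi(y)-\phi(x))(y-x)\le(\phi(y)-\phi(v))(y-x)+(\phi(y)-\phi(x))(v-x).$$

The four factors on the right are nonnegative, and they are bounded as follows.

- $\phi(y)-\phi(v)\le w_i(g)$, by (2) and $v\ge g(z_i^u)$.
- $y-x\le\xi(z_i^g)$, because $x\ge g'(z_i^g)$.
- $\phi(y)-\phi(x)\le w_i(g)+w_i(g')$, by (2) and $x\ge g'(z_i^u)$.
- $v-x\le\xi(z_i^u)$, again because $x\ge g'(z_i^u)$.

This proves (3). The average of its right side over $i$ is $\omega_g(\xi)+\omega_{g'}(\xi)$, which is at most $8\kappa\gamma^2$. ∎

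The last lemma is the usual chaining bound.

**Lemma 4 (Chaining).** *Let $K\ge4$ and $1\le\tau\le n$. Let $V\subseteq\mathbb R^n$ be nonempty, with $\|\cdot\|_n$-diameter at most $D\sqrt\tau$. Suppose that for each integer $1\le s\le n$, the set $V$ is a union of at most $K^{2s}$ sets of diameter at most $D\sqrt{n/s}$. Then*

$$\hat{\mathfrak R}(V)\le8D\sqrt{\log K}\,\log(4\tau).$$

*Proof.* Let $j_0=\lfloor\log_4(n/\tau)\rfloor$ and $J=\lfloor\log_4n\rfloor$. For $j_0\le j\le J$, choose a map $\pi_j:V\to V$ with at most $K^{2\cdot4^j}$ values and with $\|v-\pi_jv\|_n\le D\sqrt n\,2^{-j}$. The diameter bound lets us take $\pi_{j_0}$ constant. Write

$$v=\pi_{j_0}v+\sum_{j_0<j\le J}(\pi_jv-\pi_{j-1}v)+(v-\pi_Jv).$$

The first term has width zero. The last has norm at most $2D$, and hence width at most $2D$. The $j$-th increment has norm at most $3D\sqrt n\,2^{-j}$ and takes at most $K^{4\cdot4^j}$ values. By (F4), its width is at most $3D\sqrt{8\log K}$. There are at most $\log_4(4\tau)$ increments, and summing gives the bound. ∎

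#### C.2.2 Lipschitz losses

In both remaining proofs, $U_i$ is the $\eta$-net of $B_i$ with the label $y_i$ attached. Put $T=\bigcup_iU_i=S_{\mathcal A}(\eta)$ and $K=4|T|\sqrt n$.

**Proof of Theorem 3.** Let $\mathcal G=\mathcal L(\mathcal F)$ and $V=\{\bar g:g\in\mathcal G\}$. Apply Lemma 1, and then Lemma 2 with $\phi(x)=x$ and $\kappa=1$. For each $s\le n$, this covers $V$ by at most $K^{2s}$ sets of diameter at most

$$\sqrt8\cdot6W\sqrt{n/s}\le17W\sqrt{n/s}.$$

By Lemma 3, the diameter of $V$ is at most $4W\sqrt n$. Lemma 4 with $D=17W$ and $\tau=n$ gives $\hat{\mathfrak R}(V)\le136\,W\lambda(|T|,n)$.

Replacing the net by $B_i$ changes each coordinate by at most $L_\ell L\eta$. It therefore changes the width by at most that amount. ∎

#### C.2.3 Smooth and nonnegative losses

**Proof of Theorem 4.** We may assume that $\mathcal F|_r$ is nonempty. For a fixed label, smoothness gives $0\le\ell(v-\ell'(v)/H)\le\ell(v)-\ell'(v)^2/(2H)$. Thus

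$$|\ell'|\le\sqrt{2H\ell}. \tag{4}$$

Differentiating $\sqrt{\ell+\theta}$ and letting $\theta\downarrow0$ shows that $\sqrt\ell$ is $\sqrt{H/2}$-Lipschitz.

Let $\mathcal G$ consist of the functions $g(x,y)=\sqrt{\ell(f(x),y)}$ with $f\in\mathcal F|_r$, and fix one such $f$ for each $g$. Apply Lemma 1 to these predictors, viewed as functions of $(x,y)$. Since $|g-g'|\le\sqrt{H/2}\,|f-f'|$ pointwise, $\mathcal G$ has $(K^s,\gamma)$-fingerprints on $T$ with

$$\gamma=6W\sqrt{Hn/(2s)}.$$

The nets lie inside the perturbation sets, so $\|\bar g\|_n^2\le r$. Lemma 2 therefore applies with $\phi(x)=x^3$ on $[0,\infty)$ and $\kappa=3r$. For $x,y\ge0$,

$$(y^2-x^2)^2\le\tfrac43(y^3-x^3)(y-x),$$

because the right side minus the left side is $(y-x)^4/3$. Hence $V=\{(\bar g_i^2)_i:g\in\mathcal G\}$ is a union of at most $K^{2s}$ sets of diameter at most

$$\sqrt{32r}\,\gamma=D\sqrt{n/s},\qquad D:=24W\sqrt{Hr}.$$

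To bound the diameter of $V$, note that vectors $u,v$ with $\|u\|_n^2,\|v\|_n^2\le r$ satisfy

$$\|(u_i^2-v_i^2)_i\|_n\le2\sqrt r\,\max_i|u_i-v_i| . \tag{5}$$

By (5) and Lemma 3, the diameter is at most $2\sqrt r\sqrt{H/2}\cdot4W\sqrt n\le D\sqrt n$. It is also at most $2\sqrt{br}$, since $\bar g_i^4\le b\,\bar g_i^2$. Lemma 4 thus applies with $\tau=\min\{n,\max\{1,b/(HW^2)\}\}$, and gives

$$\hat{\mathfrak R}(V)\le192\,W\sqrt{Hr}\,\sqrt{\log K}\,\log(4\tau).$$

Finally, the square root of the true adversarial loss at example $i$ differs from $\bar g_i$ by at most $\sqrt{H/2}\,L\eta$. By (5), replacing the nets by the sets $B_i$ adds at most $\sqrt{2Hr}\,L\eta$ to the width. ∎
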